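# Private Quantile Release with Predictions via Noisy Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors on the quantiles of a sensitive dataset can reduce the error of releasing them privately. Khodak, Amin, Dick, and Vassilvitskii bound this error, for $m$ quantiles, by a measure of prediction quality times $\frac{2\pi^2}{\varepsilon}\exp(2\sqrt{\log 2\log(m+1)})$. Their argument manages an error that doubles at each level of a tree. We obtain a simpler proof by removing the doubling: after each split we subtract a noisy count from the remaining target ranks instead of rescaling them. The analysis needs one short lemma, one invariant, and one use of Markov's inequality. It gives the stated bound, constant included, and improves the factor to $O(\frac{\log m}{\varepsilon})$, answering a question of those authors. The same lemma also gives a short analysis of their unmodified algorithm, whose guarantee turns out to require a rounding term and a factor of two.

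## 1 Introduction

A differentially private (DP) estimate of a quantile must be inexact, but it can be more accurate when we know roughly where to look. For one quantile, such knowledge enters as the base measure of the exponential mechanism. For many quantiles, one saves privacy budget by releasing a middle quantile, splitting the data there, and recursing.

These two ideas interact badly. An inaccurate split displaces the ranks that later calls aim for, while the priors are still only good near the true ranks. A displacement of $w$ then costs $w$ because the target has moved, and another $w$ because the prior has not. Khodak et al. (2023) contain this doubling by using a shallow $K$-ary tree. Their proof rests on four supporting lemmas, two of them case analyses, followed by a recurrence, depth-dependent budgets, and a choice of $K$.

The doubling can be avoided, because the error of a split can be measured privately. If we release a noisy count of the points to its left, then later targets are displaced only by counting noise, however poor the split was. This leads to the following results:

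1. A short proof of the guarantee in the main theorem of Khodak et al., with the same prediction measure and constant, for all parameter values (Theorem 3.1). The algorithm uses a binary tree and a single budget, and never sorts its estimates.
2. From the same argument, a factor logarithmic in $m$ (Theorem 3.2). A polylogarithmic factor was left open in their work.
3. A short analysis of the original $K$-ary algorithm (Theorem 4.1). We also show that this algorithm does not quite satisfy the published bound, so any proof of that exact bound has to change the algorithm.

## 2 Related work

The closest work is that of Khodak et al. (2023). We take from it the problem, the prediction measure, and edge-based prior adaptation, and our Lemma 3.1 is a moment version of its Lemma D.3. We know of no other proof of their theorem. Their method extends `ApproximateQuantiles` (Kaplan et al., 2022), which applies the exponential mechanism for one quantile (McSherry & Talwar, 2007; Smith, 2011) recursively. Our recursion and its level-by-level privacy accounting come from there.

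Noisy counts on a tree are a standard tool (Dwork et al., 2010; Chan et al., 2011), and Cormode et al. (2012) combine them with privately chosen splits to answer range queries. Bun et al. (2015, Appendix C) and Imola et al. (2025) perturb target ranks with tree noise and then process disjoint slices of the data. The latter obtain better prediction-free rates than ours for well-separated quantiles. Both size their slices using a known guarantee for the one-quantile routine, whereas with priors that guarantee depends on the private data. Finally, subtracting the size of the left part from a target rank is the classical selection step of Hoare (1961). Our contribution is to use a noisy version of this step to stop prior-dependent errors from compounding.

## 3 Augmenting quantile release with noisy counts

Datasets are *neighbors* if one is obtained from the other by adding a point, as in the privacy proof used by Khodak et al. Appendix A.3 also covers replacing a point. An algorithm is $\varepsilon$-DP if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between neighbors. We use three standard facts.

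- **Exponential mechanism** (McSherry & Talwar, 2007). If $f(\mathbf x,o)$ changes by at most one between neighbors, then sampling $o$ from a fixed measure reweighted by $e^{-\eta f(\mathbf x,o)/2}$ is $\eta$-DP.
- **Geometric mechanism** (Ghosh et al., 2009). Adding $Z\sim\mathrm{Geo}(\eta)$ to a count is $\eta$-DP, where $\Pr\{Z=k\}\propto e^{-\eta|k|}$ for $k\in\mathbb Z$.
- **Composition** (Dwork & Roth, 2014). Privacy parameters add under adaptive composition and are preserved by post-processing.

### 3.1 Problem formulation

We are given $n$ distinct points $\mathbf x\subset\mathbb R$, levels $0<q_1\le\dots\le q_m<1$, and probability measures $\mu_1,\dots,\mu_m$ on $\mathbb R$. Let $r(o)$ be the number of points below $o$, and let $t_i=\lfloor q_in\rfloor$. The errors of estimates $o_1,\dots,o_m$ and the quality of the priors are measured by

$$
\mathrm{Gap}_i(o)=|r(o)-t_i|,\qquad \mathrm{Gap}_{\max}=\max_i\mathrm{Gap}_i(o_i),\qquad \Psi_i(\eta)=\int e^{-\eta\,\mathrm{Gap}_i/2}\,d\mu_i\in(0,1].
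$$

The bound of Khodak et al. involves a power $p>1$ and the parameters

$$
u=\sqrt{\log_2(m+1)},\quad K=\lceil 2^u\rceil,\quad d=\lceil\log_K(m+1)\rceil,\quad \bar\varepsilon=\frac{\varepsilon}{(K-1)\sum_{k\le d}k^{-p}},\quad \varepsilon_i=\frac{\bar\varepsilon}{k_i^p},
$$

where $k_i\in\{1,\dots,d\}$ is the depth of $q_i$ in their tree. Note that $4^u=\exp(2\sqrt{\log2\log(m+1)})$. Since $d\le u+1$, we have

$$
(K-1)2^d\le 2\cdot4^u. \tag{1}
$$

For a failure probability $\beta\in(0,1)$, write

$$
\Lambda=\log\Big(\frac1\beta\sum_{i=1}^m\frac1{\Psi_i(\varepsilon_i)}\Big)=\log\frac{m/\beta}{\Psi^{(\varepsilon)}_{\mathbf x}},
$$

where $\Psi^{(\varepsilon)}_{\mathbf x}$ is the harmonic mean of the $\Psi_i(\varepsilon_i)$. Our goal is the following guarantee.

**Theorem 3.1** (cf. Khodak et al., 2023, Theorems 3.3 and A.2). *There is an $\varepsilon$-DP algorithm that, for all data, levels, and priors, satisfies with probability at least $1-\beta$*

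$$
\mathrm{Gap}_{\max}\le\frac{c_p}{\varepsilon}\exp\Big(2\sqrt{\log2\,\log(m+1)}\Big)\log\frac{m/\beta}{\Psi^{(\varepsilon)}_{\mathbf x}}.
$$

*Here $c_p$ depends only on $p$, and one may take $c_2=2\pi^2$.*

### 3.2 Warm-up: One quantile with a displaced target

The *edge-based adaptation* of a prior to $[a,b]$ moves all mass outside the interval to the nearer endpoint. Equivalently, it is the image of the prior under the projection onto $[a,b]$. We allow $a=-\infty$ and $b=\infty$. The only property of it that we need is the following.

**Lemma 3.1.** *Let $\tau$ be within distance $w$ of both $t_i$ and the interval $[r(a),r(b)]$. Draw $o$ from the adaptation of $\mu_i$ to $[a,b]$, reweighted by $e^{-\eta|r(o)-\tau|/2}$. Then*

$$
\mathbb E\,e^{\eta|r(o)-\tau|/2}\le e^{\eta w/2}/\Psi_i(\eta).
$$

The proof is in Appendix A.1. When $m=1$ we have $\varepsilon_1=\varepsilon$, and we apply the lemma on the whole line with $\tau=t_1$, $w=0$, and $\eta=\varepsilon$. This draw is $\varepsilon$-DP, and Markov's inequality gives $\mathrm{Gap}_{\max}\le2\Lambda/\varepsilon$ with probability at least $1-\beta$. So Theorem 3.1 holds for $m=1$.

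### 3.3 Releasing many quantiles

Now let $m\ge2$, $D=\lceil\log_2(m+1)\rceil$, and $\eta=\varepsilon/(2D)$.

> **Algorithm 1.** Draw $Z_0\sim\mathrm{Geo}(\eta)$, set $s_j=\lfloor q_j\max\{0,n+Z_0\}\rfloor$, and call $\mathtt{split}(-\infty,\infty,(s_j)_{j\in[m]})$.
>
> $\mathtt{split}(a,b,(s_j)_{j\in S})$ does nothing if $S$ is empty. Otherwise:
>
> 1. Let the *pivot* $i$ be a median element of $S$.
> 2. Draw $o_i$ from the adaptation of $\mu_i$ to $[a,b]$, reweighted by $e^{-\eta|r(o)-r(a)-s_i|/2}$. If $S=\{i\}$, return.
> 3. Compute $c=r(o_i)-r(a)+Z$ with a fresh $Z\sim\mathrm{Geo}(\eta)$.
> 4. Let $L=\{j\in S:j<i,\ s_j<c\}$ and $R=\{j\in S:j>i,\ s_j>c\}$. Set $o_j=o_i$ for all other $j\in S$.
> 5. Call $\mathtt{split}(a,o_i,(s_j)_{j\in L})$ and $\mathtt{split}(o_i,b,(s_j-c)_{j\in R})$.

Step 4 immediately answers any target that the pivot's estimate appears to have jumped over. Up to noise, the estimate is at least as close to such a target as to its own.

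**Theorem 3.2.** *Algorithm 1 is $\varepsilon$-DP, and with probability at least $1-\beta$*

$$
\mathrm{Gap}_{\max}\le\frac2\eta\log\sum_{i=1}^m\frac1{\Psi_i(\eta)}+\frac4\eta\log\frac{m^2}\beta. \tag{2}
$$

The proof is in Appendix A.2. If $\Psi$ is the harmonic mean of the $\Psi_i(\eta)$, the right side of (2) is at most

$$
\frac{20\lceil\log_2(m+1)\rceil}{\varepsilon}\log\frac{m/\beta}{\Psi}.
$$

Theorem 3.1 follows from (2) by Jensen's inequality and a comparison of constants (Appendix A.3).

## 4 Revisiting the $K$-ary algorithm

The results above do not depend on this section, which applies Lemma 3.1 to the algorithm of Khodak et al. Assume the levels are distinct.

A call of that algorithm receives a block of $s$ consecutive indices and estimates $a,b$ of the two levels $\underline q,\overline q$ adjacent to the block. At the root these are $-\infty,\infty$ and $0,1$. The call selects the indices in positions $\lceil js/K\rceil$ for $1\le j<K$, or all indices if $s<K$. For each selected $i$ it makes the draw of Lemma 3.1 with budget $\varepsilon_i$ and target

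$$
\tau_i=r(a)+\big\lfloor\tilde q_i\,(r(b)-r(a))\big\rfloor,\qquad\tilde q_i=\frac{q_i-\underline q}{\overline q-\underline q}.
$$

It then sorts the draws and recurses between them.

**Theorem 4.1.** *Let $\sigma_p=\sum_{k\ge1}k^p2^{-k}$ and $\zeta(p)=\sum_{k\ge1}k^{-p}$. The $K$-ary algorithm is $\varepsilon$-DP, and with probability at least $1-\beta$*

$$
\mathrm{Gap}_{\max}\le\frac{2\zeta(p)\sigma_p}{\varepsilon}(K-1)2^d\Lambda+2^{d+1}.
$$

*The last term can be omitted if every $q_in$ is an integer.*

The proof is in Appendix B.1. For $p=2$ the first term is $\frac{2\pi^2}\varepsilon(K-1)2^d\Lambda$, exactly the expression that the original proof reaches before substituting for $K$. By (1) it is at most $\frac{4\pi^2}\varepsilon4^u\Lambda$.

This differs from the published statement by a factor of two, due to the ceiling in $d$, and by an additive term, due to the floor in $\tau_i$. Appendix B.2 shows that this algorithm needs both the factor and some additive term. Algorithm 1 needs neither.

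## 5 Conclusion

Privately measuring the error of each split keeps that error out of later targets. This shortens the analysis of quantile release with predictions and makes its leading factor logarithmic in $m$. It would be interesting to know whether that factor can be removed from the prior-dependent term of (2), as Imola et al. (2025) do without predictions for well-separated quantiles.

## A Section 3 details

### A.1 Proof of Lemma 3.1

Let $P$ be the projection onto $[a,b]$. Since $r$ is monotone, $r(Pz)$ is the projection of $r(z)$ onto $[r(a),r(b)]$. This projection can increase the distance to $\tau$ only by landing on the point of $[r(a),r(b)]$ nearest to $\tau$. Hence

$$
|r(Pz)-\tau|\le\max\{|r(z)-\tau|,\,w\}\le\mathrm{Gap}_i(z)+w.
$$

The normalizing constant $N=\int e^{-\eta|r(Pz)-\tau|/2}\,d\mu_i(z)$ is therefore at least $e^{-\eta w/2}\Psi_i(\eta)$. The expectation in the lemma equals $1/N$, because its integrand cancels the reweighting. ∎

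### A.2 Proof of Theorem 3.2

**Privacy.** Each call at least halves $S$, and $m<2^D$. So there are at most $D$ levels of calls, and only the first $D-1$ compute counts. Imagine releasing $n+Z_0$ and then all draws and counts, level by level.

The earlier releases determine the arguments of the calls in a level. These calls have disjoint intervals $[a,b)$, and each reads the data only through $r(o)-r(a)=|\mathbf x\cap[a,o)|$ for $o\in[a,b]$. An added point therefore affects at most one call in the level, and changes its score and its count by at most one. The total cost is $\eta+D\eta+(D-1)\eta=\varepsilon$.

**Noise.** Draw all the counting noise in advance: $Z_0$, and one variable for each node of the complete binary tree with $D-1$ levels. Let $W$ be $|Z_0|$ plus the largest sum of $|Z|$ along a root-to-leaf path. With $y=e^{-\eta/2}$, summing geometric series gives $\mathbb Ee^{\eta|Z|/2}=\frac{(1+y)^2}{1+y^2}\le2$. There are $2^{D-2}$ paths, so

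$$
\mathbb E\,e^{\eta W/2}\le2^{D-2}\cdot2^D\le m^2. \tag{3}
$$

**Invariant.** In a given call, let $\tau_j=r(a)+s_j$. Let $w\le W$ be $|Z_0|$ plus the sum of $|Z|$ over the call's proper ancestors. We claim that every $j\in S$ satisfies

$$
|\tau_j-t_j|\le w\qquad\text{and}\qquad r(a)\le\tau_j\le r(b)+w. \tag{4}
$$

At the root this holds because $k\mapsto\lfloor q_jk\rfloor$ has increments $0$ or $1$. On passing to a child, $w$ grows by $|Z|$.

- In the left child $\tau_j$ is unchanged, and $s_j<c$ says that $\tau_j<r(o_i)+Z$.
- In the right child $\tau_j$ becomes $r(o_i)+s_j-c=\tau_j-Z$, and $s_j>c$ says that this exceeds $r(o_i)$.

In both cases (4) is preserved.

**Error.** Suppose $j$ is answered by the call with pivot $i$. The $s_j$ are nondecreasing in $j$, so either $j=i$ or $s_j$ lies between $s_i$ and $c$. In the latter case $\tau_j$ lies between $\tau_i$ and $r(o_i)+Z$, and $w+|Z|\le W$. Either way, (4) gives

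$$
\mathrm{Gap}_j(o_j)\le|r(o_i)-\tau_i|+W.
$$

Consequently

$$
e^{\eta\,\mathrm{Gap}_{\max}/2}\le e^{\eta W/2}\sum_{\text{pivots }i}e^{\eta|r(o_i)-\tau_i|/2}.
$$

By (4), Lemma 3.1 applies to each draw conditionally on the noise and the earlier draws. Each index is a pivot at most once. Writing $H=\sum_i1/\Psi_i(\eta)$, we obtain

$$
\mathbb E\big[e^{\eta\,\mathrm{Gap}_{\max}/2}\mid\text{noise}\big]\le e^{\eta W}H.
$$

Taking square roots and using Jensen's inequality and (3) yields $\mathbb Ee^{\eta\,\mathrm{Gap}_{\max}/4}\le m^2\sqrt H$. Markov's inequality now gives (2). ∎

### A.3 Proof of Theorem 3.1

Section 3.2 covers $m=1$, so let $m\ge2$ and run Algorithm 1. Put $C=2\zeta(p)\max_{k\in\mathbb N}k^p2^{-k}\ge1$ and $\theta=\varepsilon/(C4^u)$. We have $2(u^2+1)\le4^u$ for $u\ge1$, since equality holds at $1$ and $\frac{2u}{u^2+1}\le1<\log4$. Together with (1), this gives

$$
\frac1\eta=\frac{2D}\varepsilon\le\frac{4^u}\varepsilon\le\frac1\theta,\qquad\frac1{\varepsilon_i}\le\frac{\zeta(p)(K-1)d^p}\varepsilon\le\frac1\theta.
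$$

By Jensen's inequality and monotonicity, $\Psi_i(\eta)\ge\Psi_i(\theta)^{\eta/\theta}\ge\Psi_i(\varepsilon_i)^{\eta/\theta}$. As $\eta/\theta\ge1$, it follows that $\log H\le\frac\eta\theta\Lambda$. Also $\log(m^2/\beta)\le2\Lambda$, so (2) implies

$$
\mathrm{Gap}_{\max}\le\Big(\frac2\theta+\frac8\eta\Big)\Lambda\le\frac{2C+8}\varepsilon\,4^u\Lambda.
$$

For $p=2$ the maximum in $C$ is $9/8$, and $2C+8=\frac34\pi^2+8<2\pi^2$. ∎

**Remark.** Theorem 3.1 also holds when neighbors differ by replacing a point. Then $n+Z_0$ costs nothing, the root costs $2\eta$, and later levels cost twice as much as before, for a total of $4(D-1)\eta$. So take $\eta=\varepsilon/(4(D-1))$; the proof of (2) works for any $\eta$. Since $3u^2\le4^u$, we have $1/\eta\le\frac43\cdot4^u/\varepsilon$. The argument above then applies with $C$ replaced by $\max\{C,\frac43\}$, and for $p=2$ it gives the constant $\frac34\pi^2+\frac{32}3<2\pi^2$.

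## B Section 4 details

### B.1 Proof of Theorem 4.1

Blocks shrink by a factor of at least $K$, so there are at most $d$ levels. An added point affects at most one call per level. In that call it raises each of $r(o)-r(a)$ and $\tau_i-r(a)$ by $0$ or $1$, so the scores change by at most one. The total privacy cost is at most $(K-1)\sum_{k\le d}\bar\varepsilon/k^p=\varepsilon$.

Let $E_k$ be the largest gap in the first $k$ levels, with $E_0=0$. In a call at level $k$, both $r(a)-\underline qn$ and $r(b)-\overline qn$ lie in $(-E_{k-1}-1,E_{k-1}]$. Averaging shows that $\tau_i=\lfloor(1-\tilde q_i)r(a)+\tilde q_ir(b)\rfloor$ is within $w_k=E_{k-1}+1$ of $t_i$. It also lies in $[r(a),r(b)]$.

Let $z_i$ be the draw for $i$ before sorting. By Lemma 3.1, $\exp(\varepsilon_i(\mathrm{Gap}_i(z_i)-2w_{k_i})/2)$ has mean at most $1/\Psi_i(\varepsilon_i)$. Markov's inequality for the sum over $i$ shows that, with probability at least $1-\beta$,

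$$
\mathrm{Gap}_i(z_i)\le2w_{k_i}+2k_i^p\Lambda/\bar\varepsilon\qquad\text{for all }i.
$$

Sorting within a call preserves this bound. Indeed, the $t_i$ are nondecreasing, and the $j$th smallest draw is at most one of the first $j$ draws and at least one of those from the $j$th onward. We arrive at the recurrence of Khodak et al. with a rounding term,

$$
E_k\le2E_{k-1}+2+2k^p\Lambda/\bar\varepsilon.
$$

Dividing by $2^k$ and summing gives $E_d\le2^{d+1}(1+\sigma_p\Lambda/\bar\varepsilon)$, and $1/\bar\varepsilon\le\zeta(p)(K-1)/\varepsilon$. If every $q_in$ is an integer we may take $w_k=E_{k-1}$, which removes the additive term. ∎

### B.2 Both corrections are necessary

Throughout, $p=2$.

**The additive term.** Take $n=5$, levels $(0.2,0.5,0.6)$, and priors with positive densities. Then $K=3$, the true ranks are $(1,2,3)$, and the root selects the first two indices. As $\varepsilon\to\infty$, it returns ranks $1$ and $2$ with probability tending to one. The last call then aims for $\tau_3=2+\lfloor0.2\cdot3\rfloor=2$, so $\mathrm{Gap}_{\max}=1$ with probability tending to one. But $\Lambda$ stays bounded, so $\Lambda/\varepsilon\to0$.

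**The factor of two.** Let $m+1=2^{h^2+6}$ for a large integer $h$. Then $u=h+3/h+O(h^{-3})$, so as $h\to\infty$

$$
m/K^h\to8,\qquad d=h+1,\qquad(K-1)2^d\sim2\cdot4^u.
$$

Follow the path from the root that always takes the second child. A block of size $s\ge K$ has a second child of size at least $s/K-2$. The block at level $k$ of the path thus has size at least $m/K^{k-1}-4$, and the path reaches level $d$.

For a positive integer $\ell$, set $g_0=0$, $g_k=2g_{k-1}+k^2\ell$, and $\delta=e^{-\bar\varepsilon\ell/2}/\ell$. Take $q_i=i/(m+1)$ and $n=(m+1)(g_d+1)$. Let $\mu_i$ put mass $\delta$ on points of rank $t_i$ and the rest on points of rank $t_i+g_{k_i}$.

Suppose both endpoints of a call at level $k$ overshoot their true ranks by $g_{k-1}$, as they do at the root. Then $\tau_i=t_i+g_{k-1}$, and adaptation leaves $\mu_i$ unchanged. The odds of drawing rank $t_i$ rather than $t_i+g_k$ are

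$$
\frac\delta{1-\delta}\,e^{\varepsilon_i(g_k-2g_{k-1})/2}=\frac1{(1-\delta)\ell}.
$$

Fix $h$ and let $\ell\to\infty$. With probability tending to one, every draw at every level $k$ of the path overshoots by $g_k$, so

$$
\mathrm{Gap}_{\max}\ge g_d=\ell\,2^d\sum_{k\le d}k^22^{-k}.
$$

Meanwhile $\Lambda\le\log\frac m{\beta\delta}\sim\bar\varepsilon\ell/2$. Therefore

$$
\liminf_{\ell\to\infty}\frac{g_d}\Lambda\ge\frac2\varepsilon(K-1)2^d\sum_{k\le d}k^{-2}\sum_{k\le d}k^22^{-k}.
$$

The right side is $(4\pi^2-o(1))\,4^u/\varepsilon$ as $h\to\infty$. So for the $K$-ary algorithm, no constant smaller than $4\pi^2$ is valid for all $m$.
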